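# The price of private inequality constraints in rate-limited distributed optimization for heterogeneous linear multi-agent systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Heterogeneous linear agents must steer their outputs in $\mathbb R^d$ to the minimizer of a strongly convex sum of private costs, subject to private convex inequality constraints. They communicate over a known directed network whose noiseless channels carry finitely many bits per unit time. We assume locally Lipschitz gradients, a Lagrange multiplier, and agents that can track constant references. We give a controller that converges exponentially and uses no constants of the costs or constraints. If the data are also twice differentiable at the optimum, the best exponent that deterministic measurable controllers can guarantee lies between $\Sigma/(2d-1)$ and $\Sigma/d$, where $\Sigma>0$ is the rate at which the network can add integers. Both constants are sharp for every $d$: the upper one is attained on all bidirected trees, and the lower one is approached on shared adder channels. With point-to-point links and $d\ge2$, a directed cycle of three agents limits the exponent to $\Sigma/(2d-2\sqrt d)$.

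**Key-Words:** Exponential convergence, Weight-unbalanced digraphs, Multi-agent systems, Distributed optimization, Data rate

## 1 Introduction

Power systems, sensor networks and vehicle teams often have to agree on an operating point that is optimal for the group and admissible for every member. The members have different dynamics, and their links have limited capacity.

For heterogeneous linear agents on unbalanced digraphs, exponential convergence without constraints was proved in [2], [3], and constrained coordination was studied in [4]. In [1], Yang, Yu and Gao considered local inequality constraints and stated asymptotic convergence of a primal-dual controller for every positive gain. That statement fails in general (see Remark 2). These controllers exchange real-valued signals.

Finite communication has been studied separately. Lower bounds on the number of bits were given in [5], [6]. In [7], quantizer refinement preserved linear convergence in the presence of local constraint sets. In [8], the authors quantized a broad class of methods on undirected graphs, with a nonsmooth term known to all agents, and [9] treated unconstrained problems on digraphs. The rates of these algorithms depend on the conditioning of the problem. Second-order methods reduce or remove that dependence locally for unconstrained problems with a server [10], [11]. Minimum cuts enter the bounds for stochastic optimization in [12]. The rate at which a network computes a sum was bounded in [13].

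To our knowledge, these works leave open how much convergence speed is necessarily lost to private constraints. We answer this question in the worst case over networks. The contributions are as follows.

(1) Under weaker assumptions on the costs and agents than those used in [1], we obtain exponential convergence on every strongly connected digraph, even with one bit per link per unit time. Unlike [1], the controller is digital and its design uses the network.

(2) For data that are twice differentiable at the optimum, the guaranteed exponent is arbitrarily close to $\Sigma/(d+k)$. Here $\Sigma$ is the addition capacity, and $k\le d-1$ counts the multipliers that are needed. The bound involves no condition number and requires neither independent active gradients nor strict complementarity. On bidirected trees it improves to the optimal value $\Sigma/d$.

(3) The denominator $d+k$ cannot be lowered over the class of deterministic networks, for any $0\le k<d$. For $d\ge2$, a strict loss already occurs with three agents and point-to-point links. It is not detected by minimum cuts or by the addition capacity.

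Section 2 collects the tools, and Section 3 states the problem. Section 4 gives the algorithm, its convergence and the matching limits. Section 5 contains two examples, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notations

The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. The closed ball with centre $z$ and radius $R$ is $\mathcal B(z,R)$, and $e_j$ is a coordinate vector. Logarithms are to base 2. Entropy and mutual information are $H(\cdot)$ and $I(\cdot\,;\cdot)$. A quantity is *public* if all agents know it. Constants in $O(\cdot)$ may depend on the problem, the network and the controller, but not on time or on the precision index $n$.

### 2.2 Convex Analysis and Projection Operation

The projection $\mathcal P_\Omega$ onto a nonempty closed convex set $\Omega$ is nonexpansive, and $z-\mathcal P_\Omega(z)$ is normal to $\Omega$ at $\mathcal P_\Omega(z)$.

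**Lemma 1** (Hoffman [14]) For a fixed consistent finite system of linear equations and inequalities, the distance from a point to the solution set is at most a constant times its largest violation.

**Lemma 2** Let $0<\delta\le1$. Let $X,X'$ be subsets of translates of $\delta\mathbb Z^k$, each of diameter at most $c$. If $|a^\top a'|\le c\delta$ for all $a\in X-X$ and $a'\in X'-X'$, then $|X|\,|X'|\le c'\delta^{-k}$, where $c'$ depends only on $c$ and $k$.

**Proof** Assume both sets are nonempty. Put $P=\operatorname{conv}(X-X)+[-\delta/2,\delta/2]^k$, and define $P'$ likewise. Then $\operatorname{vol}P\ge|X|\delta^k$ and $\operatorname{vol}P'\ge|X'|\delta^k$. Inner products between $P$ and $P'$ are at most $c''\delta$, with $c''=c+c\sqrt k+k$. So $P'\subset c''\delta P^\circ$, where $P^\circ$ is the polar body. The Blaschke–Santaló inequality [15] states that $\operatorname{vol}P\operatorname{vol}P^\circ\le(\operatorname{vol}\mathcal B(0,1))^2$ for origin-symmetric convex bodies. The claim follows. ∎

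### 2.3 Graph Theory

There are $N\ge2$ agents, and time is divided into unit slots. In each slot every agent sends a symbol from a finite alphabet. At the end of the slot, each agent receives a fixed function of the symbols sent. The communication digraph has an edge $j\to i$ if what $i$ receives depends on the symbol of $j$. This model includes local broadcast and the following two cases.

- In a *point-to-point network*, each edge carries its own positive integer number of bits per slot, called its capacity. We write $\lambda$ for the least total capacity leaving a nonempty proper set of agents. A *bidirected tree* is such a network formed from a tree by using each edge in both directions, with arbitrary capacities.
- In the *$q$-bit adder channel*, every agent sends an integer in $\{0,\dots,2^q-1\}$ and all agents receive the sum.

Let $T(n)$ be the least number of slots in which a deterministic protocol lets all agents learn the sum of $N$ private integers in $\{0,\dots,2^n-1\}$. Splitting into digits shows that $T$ is subadditive. If $T(1)<\infty$, the *addition capacity*

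$$\Sigma=\lim_{n\to\infty}n/T(n)$$

therefore exists and is positive. It is finite because the alphabets are finite. The following bounds are of a standard type; compare [13].

**Lemma 3** A strongly connected point-to-point network satisfies $\lambda/2\le\Sigma\le\lambda$.

**Proof** Vary one integer on the sending side of a minimum cut. The bits crossing the cut must determine it, so $\lambda T(n)\ge n$.

Now replace each edge by parallel arcs of unit capacity. Edmonds' theorem [16] gives $\lambda$ arc-disjoint spanning out-trees with a prescribed root whenever every nonempty set avoiding the root is entered by at least $\lambda$ arcs. Reversing the arcs gives $\lambda$ in-trees as well. Split the integers into $\lambda$ blocks of digits. Add one block along each in-tree, streaming the least significant bit first, and then send the block sums along the out-trees. This takes $2n/\lambda+O(1)$ slots. ∎

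If $T(1)<\infty$, an agent can publish a bit in $T(1)$ slots. With a self-delimiting code, it can publish a real number $a$ to accuracy $2^{-n}$ in $O(n+\log(2+|a|))$ slots. The next lemma uses modular quantization, as in [17].

**Lemma 4** Let $T(1)<\infty$ and $b_0=\lceil\log N\rceil+2$. Let agent $i$ hold $\phi_i\in\mathbb R^p$. Let a centre $\bar\phi$, an accuracy $\delta>0$ and an integer $b\ge0$ be public. In $pT(b+b_0)$ slots the agents can compute a public $\hat\phi$ such that

$$\Big\|\sum_i\phi_i-\bar\phi\Big\|_\infty\le2^b\delta\quad\Longrightarrow\quad\Big\|\hat\phi-\sum_i\phi_i\Big\|_\infty\le\delta .$$

We call $2^b\delta$ the *range*.

**Proof** Agent 1 subtracts $\bar\phi$ from its vector. Each agent multiplies its vector by $N/\delta$ and rounds to integers. The sum $w$ of the rounded vectors satisfies $\|\bar\phi+\delta w/N-\sum_i\phi_i\|_\infty\le\delta/2$. Under the range condition, $\|w\|_\infty\le N2^b+N/2<2^{b+b_0-1}$. So $w$ is recovered by adding residues modulo $2^{b+b_0}$, one coordinate at a time. ∎

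## 3 Problem formulation

Agent $i$ has dynamics

$$\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i\in\mathbb R^d .\tag{1}$$

It measures $x_i$ and privately knows $f_i:\mathbb R^d\to\mathbb R$ and $g_i:\mathbb R^d\to\mathbb R^{r_i}$, with $r_i\ge0$. All outputs should converge to the solution $y^*$ of

$$\min\ f(y)=\sum_{i=1}^Nf_i(y)\qquad\text{s.t. } g_i(y)\le0,\quad i=1,\dots,N.\tag{2}$$

Stack the scalar constraints as $g=(g^1,\dots,g^r)^\top$, with Jacobian $\nabla g$. The numbers $r_i$ are published at the start.

**Assumption 1** $T(1)<\infty$. The network, the agent labels and the slot clock are public.

**Assumption 2** The sum $f$ is $\sigma$-strongly convex for some $\sigma>0$, and every $g^j$ is convex. All $f_i$ and $g^j$ have locally Lipschitz gradients.

**Assumption 3** Problem (2) is feasible, and the following multiplier set is nonempty:

$$\Lambda=\{\mu\ge0:\ \nabla f(y^*)+\nabla g(y^*)^\top\mu=0,\ \ \mu_j=0\text{ whenever }g^j(y^*)<0\}.$$

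**Assumption 4** Each agent satisfies at least one of the following:

(a) $\operatorname{rank}(C_iB_i)=d$;

(b) $(A_i,B_i)$ is controllable, and $A_iX_i+B_iU_i=0$, $C_iX_i=I_d$ for some matrices $X_i,U_i$.

The last assumption is used only for the sharp exponents.

**Assumption 5** All $\nabla f_i$ and $\nabla g^j$ are differentiable at the point $y^*$.

Define the *index* $k$ of the problem as follows. If the gradients of the active constraints at $y^*$ span $\mathbb R^d$, put $k=0$. Otherwise, $k$ is the least number of nonzero entries of a vector in $\Lambda$. The gradients on a smallest support are independent, since moving along a linear dependence would remove an entry. Hence $0\le k\le d-1$.

A controller is *admissible* if each agent's symbols and input are causal deterministic functions of its own data, its own state and its received symbols. We also require that, for quadratic costs and affine constraints, $y_i(t)$ is a Borel function of their coefficients. Local memory and computation are unrestricted. The *exponent* of a trajectory is

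$$\mathcal E=\liminf_{t\to\infty}\ -\frac1t\log\max_i\|y_i(t)-y^*\| .$$

Let $\rho^*$ be the supremum of the exponents that a single admissible controller guarantees for all initial states and all problems satisfying Assumptions 2, 3 and 5. Define $\rho_k^*$ in the same way for problems of index $k$. Clearly $\rho^*\le\rho_k^*$.

**Remark 1** With point-to-point or broadcast links, strong connectivity implies $T(1)<\infty$. Assumptions 2 and 4 follow from those of [1]. Assumption 3 is used in [1, Lemma 4] and holds under Slater's condition. Case (b) of Assumption 4 allows higher relative degree and unstable zeros. Under case (a) alone, we claim convergence of the output only.

## 4 Distributed Finite-Rate Convex Optimization Algorithm

### 4.1 Algorithm

As in the embedded design of [18], each agent tracks a piecewise constant reference $v_i(t)$. In cases (a) and (b) of Assumption 4, respectively, it applies

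$$u_i=\Psi_i\big(-C_iA_ix_i+2\Sigma(v_i-y_i)\big),\qquad u_i=U_iv_i+K_i(x_i-X_iv_i).\tag{3}$$

Here $C_iB_i\Psi_i=I_d$, and the eigenvalues of $A_i+B_iK_i$ have real parts below $-2\Sigma$.

Fix integers $W\ge2$ and $b\ge1$. Every $W$th slot belongs to a coarse process. The other slots belong to a refinement process, called a *run*. The coarse process works in stages $n=1,2,4,\dots$, each with four steps.

**Step 1.** Compute a public point $\hat y_n$ by the protocol of Lemma 6 below.

**Step 2.** Publish, to accuracy $2^{-n}$, the values $g^j(\hat y_n)$ and, for each $\varphi\in\{f_i,g^j\}$, the gradient $\nabla\varphi(\hat y_n)$. Also publish the difference matrix with columns

$$2^n\big(\nabla\varphi(\hat y_n+2^{-n}e_l)-\nabla\varphi(\hat y_n)\big),\qquad l=1,\dots,d.$$

**Step 3.** Select a set $J$ of constraints from the published values. Call $J$ *regular* if $|g^j|\le2^{-n/2}$ for $j\in J$ and $\nabla g_J$ has $|J|$ singular values above $2^{-n/2}$. Order sets by size and then lexicographically.

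- If a regular set of size $d$ exists, select the first one.
- Otherwise, select the first regular set for which the least-squares solution $\hat\mu_J$ of $\nabla g_J^\top\mu_J=-\nabla f$ has residual norm at most $2^{-n/2}$ and all entries above $2^{-n/2}$. If there is none, select nothing.

**Step 4.** Abort the current run if its set is not the one just selected, or if it fails test (6) below. If no run is then active, start one from this stage, provided a set was selected and the matrix $M$ below is invertible.

To describe a run, let $J_i$ be the part of $J$ owned by agent $i$. If $|J|<d$, put $\xi=(y,\mu_J)$ and

$$F_i(\xi)=\Big(\nabla f_i(y)+\sum_{j\in J_i}\mu_j\nabla g^j(y),\ \sum_{j\in J_i}g^j(y)e_j\Big)\in\mathbb R^d\times\mathbb R^J.\tag{4}$$

If $|J|=d$, put $\xi=y$ and keep only the second block of (4). Let $p$ be the dimension of $\xi$. The initial point $\xi_0$ is $(\hat y_n,\hat\mu_J)$ or $\hat y_n$, respectively.

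Form the public matrix $M_i$ from the formula for the Jacobian of $F_i$ at $\xi_0$, using the published gradients and using the difference matrices as Hessians. Put

$$M=\sum_iM_i,\qquad\psi_i(\xi)=M_i\xi-F_i(\xi),\qquad\delta_\ell=2^{-n/2-b\ell},\qquad\tau_\ell=2^{-n/4-b\ell}.$$

These objects stay fixed during the run. Starting from $a_0=M\xi_0$, round $\ell=0,1,\dots$ computes

$$a_{\ell+1}\approx\sum_i\psi_i(\xi_\ell),\qquad\xi_{\ell+1}=M^{-1}a_{\ell+1}.\tag{5}$$

The sum is computed by Lemma 4 with centre $a_\ell$, accuracy $\delta_{\ell+1}/2$ and range $2\delta_\ell$. A round thus takes $pT(b+b_0+2)$ slots. Agent $i$'s estimate $y_{i,\ell}$ is the $y$-part of $\xi_\ell$.

At a later stage $n'$, each agent reports in one bit whether

$$\|y_{i,\ell}-\hat y_{n'}\|\le\tau_\ell+2^{-n'/2}\quad\text{for all estimates computed so far in the run.}\tag{6}$$

Finally, $v_i(t)$ is the projection of the latest $y_{i,\ell}$ onto $\mathcal B(\hat y_{n'},2^{-n'/2})$, where $n'$ is the latest completed stage. If no run is active, $v_i=\hat y_{n'}$. Before the first stage ends, $v_i=0$.

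**Remark 2** The controller of [1] cannot serve as the coarse process, because it can diverge for every gain $\alpha>0$. Take five scalar integrators on a directed cycle with unit weights, $f_i=\vartheta y^2/2$, $g_i\equiv-1$ and zero initial multipliers. With $L$ the Laplacian, its closed loop is

$$\dot y=-\frac{\vartheta}{\zeta(t)}y-\alpha Ly-L\eta,\qquad\dot\eta=\alpha Ly,$$

where $\zeta(t)\to1/5$ exponentially. On the mode of $L$ with eigenvalue $\nu=1-e^{2\pi\mathrm i/5}$, the limiting characteristic polynomial is $s^2+(5\vartheta+\alpha\nu)s+\alpha\nu^2$. For large $\vartheta$ the roots are distinct, and one equals $-\alpha\nu^2/(5\vartheta)+O(\vartheta^{-2})$. Its real part is positive because $\operatorname{Re}\nu^2<0$.

By Levinson's theorem [19, Ch. 3], an integrable perturbation of a constant matrix with simple eigenvalues has a solution $e^{st}(w+o(1))$ for each eigenpair $(s,w)$. Here $w$ has a nonzero $y$-part. Taking real or imaginary parts gives an unbounded output.

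**Remark 3** Iteration (5) is a quantized chord method. A fixed Hessian is also used to save communication in [11]. The thresholds in Step 3 follow the identification idea of [20]. Lemma 5 is an error bound of the kind in [21], and Lemma 6 quantizes the proximal point method [22].

### 4.2 Convergence

For $z=(y,\mu)\in\mathcal Z=\mathbb R^d\times\mathbb R^r_+$, let

$$\Phi(z)=\big(\nabla f(y)+\nabla g(y)^\top\mu,\ -g(y)\big),\qquad\mathcal R(z)=z-\mathcal P_{\mathcal Z}(z-\Phi(z)).$$

The map $\Phi$ is locally Lipschitz and is a sum of maps $\Phi_i$, with $\Phi_i$ known to agent $i$. The zero set of $\mathcal R$ is $Z^*=\{y^*\}\times\Lambda$. Convexity of the constraints and $\mu,\mu'\ge0$ give

$$(\Phi(z)-\Phi(z'))^\top(z-z')\ge\sigma\|y-y'\|^2,\qquad z,z'\in\mathcal Z.\tag{7}$$

**Lemma 5** Under Assumptions 2 and 3, for each bounded subset of $\mathcal Z$ there is $\kappa$ such that $\operatorname{dist}(z,Z^*)\le\kappa\|\mathcal R(z)\|$ on that subset.

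**Proof** Put $\tilde z=z-\mathcal R(z)$ and $w=\mathcal R(z)+\Phi(\tilde z)-\Phi(z)$. Then $\tilde z$ stays in a bounded subset of $\mathcal Z$, $\|w\|=O(\|\mathcal R(z)\|)$, and $w-\Phi(\tilde z)$ is normal to $\mathcal Z$ at $\tilde z$. Write $\tilde z=(y,\mu)$ and $e=\|y-y^*\|$.

Normality gives $\|\nabla f(y)+\nabla g(y)^\top\mu\|\le\|w\|$, and $|g^j(y)|\le\|w\|$ whenever $\mu_j>0$. Hence $\nabla f(y^*)+\nabla g(y^*)^\top\mu=O(e+\|w\|)$. If $g^j(y^*)<0$ and $\mu_j>0$, then the fixed positive number $|g^j(y^*)|$ is $O(e+\|w\|)$. Since $\mu_j$ is bounded, $\mu_j=O(e+\|w\|)$ as well.

Lemma 1 now gives $z^*\in Z^*$ with $\|\tilde z-z^*\|=O(e+\|w\|)$. By (7) and normality at $\tilde z$ and $z^*$,

$$\sigma e^2\le w^\top(\tilde z-z^*)=O\big(\|w\|(e+\|w\|)\big).$$

Thus $e=O(\|w\|)$, and the claim follows. ∎

**Lemma 6** Under Assumptions 1–3, there is a protocol, using no constants of the problem, that for each $n\ge1$ produces a public $\hat y_n$ with $\|\hat y_n-y^*\|=O(2^{-n})$ in $O(n)$ slots.

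**Proof** We define a trial for each pair $(R,K)$ of positive integers. Put $z^0=0$, $R_l=R2^{-l}$ and $\Omega_l=\mathcal Z\cap\mathcal B(z^l,R_l)$. To obtain $z^{l+1}$, start from $\zeta=z^l$ and repeat $6K^4$ times

$$\zeta\leftarrow\mathcal P_{\Omega_l}\big(\zeta-K^{-4}(K\hat\Phi+\zeta-z^l)\big).\tag{8}$$

Here $\hat\Phi$ approximates $\Phi(\zeta)$ by Lemma 4. The accuracy is $R_l/(16K\sqrt{d+r})$, and the range is the least available one that is at least $5KR_l$. The centre is the previous $\hat\Phi$, initially zero.

After reaching $z^{n+K}$, the agents publish the vectors $\Phi_i(z^{n+K})$ accurately enough to compute $\mathcal R(z^{n+K})$ within $2^{-n}$. They accept if the computed norm is at most $2^{1-n}$. Whether or not the range conditions hold, all iterates lie in $\mathcal B(0,2R)$, and a trial with a fixed pair takes $O(n)$ slots.

We show that one pair is accepted for every $n$. Take $R\ge\operatorname{dist}(0,Z^*)$. Let $L_0$ and $\kappa$ be the Lipschitz and error-bound constants on $\mathcal Z\cap\mathcal B(0,3R)$. Choose

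$$K\ge\max\{L_0+1,\ 4\kappa,\ \|\Phi(0)\|\},\qquad2^K\ge(2+L_0)R.$$

Consecutive evaluation points are at most $4R_l$ apart. By induction all range conditions hold, and $\|\hat\Phi-\Phi(\zeta)\|\le R_l/(16K)$.

Suppose $\operatorname{dist}(z^l,Z^*)\le R_l$. The map $Q(\zeta)=K\Phi(\zeta)+\zeta-z^l$ is continuous and 1-strongly monotone on $\mathcal Z$. So there is a unique $\pi\in\mathcal Z$ with $Q(\pi)^\top(z-\pi)\ge0$ for all $z\in\mathcal Z$.

For $z^*\in Z^*$, (7) gives $\Phi(\pi)^\top(\pi-z^*)\ge0$. Therefore $(\pi-z^l)^\top(z^*-\pi)\ge0$, which implies $\|\pi-z^l\|\le R_l$. Since $\pi=\mathcal P_{\mathcal Z}(\pi-Q(\pi)/K)$, we get $\|\mathcal R(\pi)\|\le R_l/K$. Hence $\operatorname{dist}(\pi,Z^*)\le R_l/4$.

On $\Omega_l$ the map $Q$ is $K^2$-Lipschitz. The exact version of (8) thus fixes $\pi$ and contracts by $\sqrt{1-K^{-4}}\le1-K^{-4}/2$. Quantization adds at most $K^{-4}R_l/16$ per step, so

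$$\|z^{l+1}-\pi\|\le \exp(-3)R_l+R_l/8\le R_l/4.$$

This proves $\operatorname{dist}(z^{l+1},Z^*)\le R_{l+1}$. Finally $\|\mathcal R(z^{n+K})\|\le(2+L_0)R2^{-n-K}\le2^{-n}$, so the trial is accepted.

The protocol tries all pairs in a fixed enumeration and returns the $y$-part of the first accepted point. Only a finite set of pairs, independent of $n$, is ever tried. The accepted points are thus bounded and have residual at most $3\cdot2^{-n}$. Lemma 5 completes the proof. ∎

**Lemma 7** Under Assumptions 1–3 and 5, Step 3 selects the same set $J^*$ for all large $n$, and then $p=d+k$. There is a zero $\xi^*$ of $\sum_iF_i$, with $y$-part $y^*$, such that $\|\xi_0-\xi^*\|=O(2^{-n})$. Also $\|M^{-1}\|=O(1)$. For every $\eta>0$ there is a neighbourhood of $\xi^*$ on which, for all large $n$,

$$\|\psi_i(\xi)-\psi_i(\xi^*)\|\le\eta\|\xi-\xi^*\|.\tag{9}$$

**Proof** The published values and gradients differ from those at $y^*$ by $O(2^{-n})$. So do the singular values. For sets with independent gradients, so do the least-squares solutions and residuals. Comparison with $2^{-n/2}$ therefore eventually decides correctly whether each limiting quantity is positive.

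If the active gradients span $\mathbb R^d$, then $J^*$ indexes a basis of them and $\xi^*=y^*$. The Jacobian $\nabla g_{J^*}(y^*)$ is invertible.

Otherwise $J^*$ is a smallest support of a multiplier $\mu^*$, and $\xi^*=(y^*,\mu^*_{J^*})$. The Jacobian is

$$\begin{bmatrix}\nabla^2f+\sum_j\mu_j^*\nabla^2g^j&\nabla g_{J^*}^\top\\ \nabla g_{J^*}&0\end{bmatrix}\quad\text{at }y^*.$$

It is invertible because the upper left block is positive definite and $\nabla g_{J^*}$ has full row rank.

The difference matrices use step $2^{-n}$ at points within $O(2^{-n})$ of $y^*$. By Assumption 5 they converge to the Hessians at $y^*$. Hence $M_i$ converges to the Jacobian of $F_i$ at $\xi^*$, which gives the bound on $M^{-1}$ and (9). ∎

**Lemma 8** Under Assumptions 1–3 and 5, every run started at a sufficiently large stage satisfies

$$\|y_{i,\ell}-y^*\|\le\tau_\ell\quad\text{for all }i,\ell.\tag{10}$$

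On a bidirected tree, (5) can be replaced by an iteration that has the same property and takes $\lceil d(b+4)/\lambda\rceil$ slots per round.

**Proof** *General networks.* Put $a^*=M\xi^*=\sum_i\psi_i(\xi^*)$. We claim that $\|a_\ell-a^*\|_\infty\le\delta_\ell$. This holds for $\ell=0$ when $n$ is large.

If it holds for $\ell$, then $\|\xi_\ell-\xi^*\|\le c_0\delta_\ell$, with $c_0$ independent of $n$. Apply (9) with $N\eta c_0\le2^{-b-1}$. Then $\sum_i\psi_i(\xi_\ell)$ is within $\delta_{\ell+1}/2$ of $a^*$. The range condition holds, and Lemma 4 gives the claim for $\ell+1$. Since $c_0\delta_\ell\le\tau_\ell$ for large $n$, (10) follows.

*Trees.* Here each multiplier is refined only by its owner. Let $E_i$ set to zero the multiplier coordinates not owned by $i$. Then $\psi_i=\psi_i\circ E_i$. So (9) holds with $\|E_i(\xi-\xi^*)\|$ on the right, whenever this quantity is small.

For a set $S$ of agents, let $J_S=\bigcup_{i\in S}J_i$ and

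$$\mathcal U_S=\mathbb R^d\times\mathbb R^{J_S},\qquad\mathcal V_S=M(\{0\}\times\mathbb R^{J_S})\subset\mathbb R^d\times\{0\}.$$

If $|J|=d$, use instead $\mathcal U_S=\mathbb R^d$, $\mathcal V_S=\{0\}$ and $E_i=I_d$. In both cases $\psi_i$ takes values in $\mathcal U_S$ for $i\in S$, and $\mathcal U_S\cap\mathcal V_S^\perp$ has dimension $d$.

For an edge $e=(j\to i)$, let $S(e)$ be the side of the tree containing $j$. Let $P_e$ be the orthogonal projection onto $\mathcal U_{S(e)}\cap\mathcal V_{S(e)}^\perp$, and put

$$s_e^*=P_e\sum_{l\in S(e)}\psi_l(\xi^*).$$

Write $e'\prec e$ if $e'$ enters $j$ from an agent other than $i$. The part of the sum discarded by $P_e$ lies in $\mathcal V_{S(e)}$. These spaces increase with $S$, and $E_iM^{-1}\mathcal V_S=\{0\}$ when $i\notin S$. Therefore

$$s_e^*=P_e\Big(\psi_j(\xi^*)+\sum_{e'\prec e}s_{e'}^*\Big),\qquad E_i\xi^*=E_iM^{-1}\Big(\psi_i(\xi^*)+\sum_{e\text{ into }i}s_e^*\Big).\tag{11}$$

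Put $h(e)=0$ if no edge precedes $e$, and $h(e)=1+\max_{e'\prec e}h(e')$ otherwise. Let $\Delta=N2^{b+2}$ and $\delta_{e,\ell}=\Delta^{h(e)}\delta_\ell$. Both ends of $e$ store a vector $s_{e,\ell}$ in the range of $P_e$. The published data give $s_{e,0}=s_e^*+O(2^{-n})$. Set $\xi_{i,0}=\xi_0$.

In round $\ell$, the sender $j$ of each edge $e$ computes

$$\tilde s_e=P_e\Big(\psi_j(\xi_{j,\ell})+\sum_{e'\prec e}s_{e',\ell}\Big).$$

In the range of $P_e$, the ball of radius $2\delta_{e,\ell}$ about $s_{e,\ell}$ is covered by at most $(1+2^{b+3})^d\le2^{d(b+4)}$ balls of radius $\delta_{e,\ell+1}/2$. Using an agreed covering, the sender transmits the index of the centre nearest to $\tilde s_e$. That centre becomes $s_{e,\ell+1}$. All edges transmit simultaneously. Then agent $i$ sets

$$\xi_{i,\ell+1}=M^{-1}\Big(\psi_i(\xi_{i,\ell})+\sum_{e\text{ into }i}s_{e,\ell+1}\Big),$$

and takes the $y$-part as its estimate.

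Choose $c_1\ge(1+N\Delta^N)\|M^{-1}\|$ for all large $n$, and choose $\eta$ with $\eta c_1\le2^{-b-2}$. We prove by induction that

$$\|s_{e,\ell}-s_e^*\|\le\delta_{e,\ell},\qquad\|E_i(\xi_{i,\ell}-\xi^*)\|\le c_1\delta_\ell .$$

Both hold for $\ell=0$ when $n$ is large. Given them at $\ell$, (9) and (11) yield

$$\|\tilde s_e-s_e^*\|\le\delta_{\ell+1}/4+N\Delta^{h(e)-1}\delta_\ell\le\delta_{e,\ell+1}/2.$$

So $\tilde s_e$ lies in the covered ball, and the first bound holds at $\ell+1$. The second follows from (11) and the choice of $c_1$. This gives (10). ∎

We can now state the convergence result.

**Theorem 1** Let Assumptions 1–4 hold and let $0<\varepsilon<1$. There are $b$ and $W$, depending only on $\varepsilon$ and the network, such that the algorithm has the following properties for all initial states.

(1) The outputs converge exponentially to $y^*$, that is, $\mathcal E>0$.

(2) If Assumption 5 holds and the problem has index $k$, then

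$$\mathcal E\ge\frac{(1-\varepsilon)\Sigma}{d+k}\ge\frac{(1-\varepsilon)\Sigma}{2d-1}.$$

(3) On a bidirected tree, the variant in Lemma 8 satisfies (1). Under Assumption 5 it satisfies $\mathcal E\ge(1-\varepsilon)\lambda/d$, whatever the index.

For agents using case (b) of Assumption 4, the state $x_i$ converges to $X_iy^*$ with the same bounds.

**Proof** Stage $n$ takes $O(n)$ slots, and the stages double. So the latest completed stage satisfies $n(t)\ge ct$ for some $c>0$ and all large $t$. For large $n$, the ball $\mathcal B(\hat y_n,2^{-n/2})$ contains $y^*$. Hence, for large $t$,

$$\|v_i(t)-y^*\|\le2^{1-n(t)/2},\qquad\|v_i(t)-y^*\|\le\|y_{i,\ell}-y^*\|,\tag{12}$$

where the second bound applies when a run is active. The first bound shows that the references converge exponentially.

Now let Assumption 5 hold. By Lemmas 7 and 8, a run can be started at every sufficiently late stage, and such a run is never aborted. So some run lasts forever, and Step 4 forces its set to be $J^*$. It may have started early, but it passes (6) at all later stages. Letting $n'\to\infty$ with $\ell$ fixed shows that it satisfies (10).

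By (12), $\|v_i(t)-y^*\|=O(2^{-\rho t})$, with

$$\rho=\frac{(1-1/W)\,b}{(d+k)\,T(b+b_0+2)}\quad\text{in general},\qquad\rho=\frac{(1-1/W)\,b}{\lceil d(b+4)/\lambda\rceil}\quad\text{for the tree variant}.$$

For large $b$ and $W$ these values exceed the stated bounds. They are at most $2\Sigma$, by subadditivity and Lemma 3.

Finally, the two laws in (3) give, respectively,

$$\dot y_i=2\Sigma(v_i-y_i),\qquad\dot{\tilde x}_i=(A_i+B_iK_i)\tilde x_i+B_i(U_i-K_iX_i)(v_i-y^*),$$

where $\tilde x_i=x_i-X_iy^*$ and $y_i-y^*=C_i\tilde x_i$. By variation of constants, a reference error $O(2^{-\rho t})$ with $0<\rho\le2\Sigma$ produces errors of the same order. ∎

The algorithm is admissible, since it is built from continuous operations, rounding and comparisons. The exponent in part (1) depends on the data. So does the length of the transient in parts (2) and (3), which may be large.

### 4.3 Optimality

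The algorithm refines $d+k$ numbers to determine $d$ outputs. We now show that the extra $k$ cannot be avoided in general. The proof uses the rectangle property of protocols [23] and a discrete form of the mixed-derivative obstruction of Abelson [24].

Fix the initial states and $0\le k<d$. Put $m=d-k$ and $y=(s,w)\in\mathbb R^m\times\mathbb R^k$. Consider

$$f_i(y)=\frac{\|y\|^2}{2N}-\alpha_i^\top s-\beta_i^\top w,\qquad g_1(y)=w-G^\top s-\omega,\tag{13}$$

where $G\in\mathbb R^{m\times k}$ and only agent 1 has constraints. Agent 1 knows $\theta_1=(\alpha_1,\beta_1,G,\omega)$, and agent $i\ge2$ knows $\theta_i=(\alpha_i,\beta_i)$.

Let $\Theta\subset\mathbb R^D$ be a small open cube of parameters centred at $\alpha_i=0$, $\beta_i=\mathbf 1_k/N$, $G=0$, $\omega=0$. Put $\alpha=\sum_i\alpha_i$ and $\beta=\sum_i\beta_i$. The nonsingular linear system

$$s=\alpha+G(\beta-w),\qquad w=G^\top s+\omega\tag{14}$$

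has a solution with $\mu=\beta-w>0$ throughout $\Theta$. These are the KKT conditions, so the solution is $y^*(\theta)$. The multiplier is unique. Every problem in the family thus has index $k$ and satisfies Assumptions 2, 3 and 5.

**Lemma 9** Suppose an admissible controller has $\mathcal E>\rho>0$ for every $\theta\in\Theta$. Then there is $h\in(0,1]$ with the following property. For each $n$, with $\delta=h2^{-n}$, there are a translate $\Gamma\subset\Theta$ of $\delta\{0,\dots,2^n-1\}^D$ and an integer time $t\le n/\rho+O(1)$ such that

$$\|y_i(t)-y^*(\theta)\|<\delta/2\quad\text{for all }i\text{ and all }\theta\in\Gamma.$$

**Proof** For $K\in\mathbb N$, let $\Theta_K$ be the set of parameters for which all output errors are at most $K2^{-\rho t}$ at all integer times. These Borel sets cover $\Theta$. By Baire's theorem one of them is nonmeagre, and hence comeagre in a cube $\theta^0+(0,2h)^D$ with $h\le1$.

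The finitely many sets $\Theta_K-\gamma$, with $\gamma\in\delta\{0,\dots,2^n-1\}^D$, are all comeagre in $\theta^0+(0,h)^D$. A common point gives a translate $\Gamma\subset\Theta_K$. Take the least $t$ with $K2^{-\rho t}<\delta/2$. ∎

For $N\ge3$ and $1\le k<d$, define

$$p_{k,N}=d+k\,\frac{(d-k)(N-2)}{(d-k)(N-2)+1}.$$

**Theorem 2** Let Assumptions 1 and 4 hold.

(1) On every network, $\rho_0^*\le\Sigma/d$.

(2) On the point-to-point cycle $1\to2\to3\to1$ with capacities $1,1,2$, we have $\Sigma=\lambda=1$ and $\rho_k^*\le1/p_{k,3}$ for $1\le k<d$.

(3) On the $q$-bit adder channel with $N\ge3$ agents, we have $\Sigma\ge q$ and $\rho_k^*\le(q+\log N)/p_{k,N}$ for $1\le k<d$.

**Proof** Take $0<\rho<\rho_k^*$ and apply Lemma 9.

*Part (1).* For $k=0$ we have $y^*=\sum_i\alpha_i$. On $\Gamma$, each agent recovers this sum by rounding its output. Splitting a $dn$-bit integer into $d$ digits and simulating the closed loop gives an addition protocol. Hence $T(dn)\le n/\rho+O(1)$, and $\rho\le\Sigma/d$.

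*An inequality common to (2) and (3).* Let $k\ge1$. Freeze $\beta_1$ and $\theta_N$ at grid values. Draw every other coordinate independently and uniformly from its $2^n$ grid values. Write $\theta'=(\theta_2,\dots,\theta_{N-1})$, and write $\theta_{-i}$ for all parameters except $\theta_i$.

Let $\Pi$ be the sequence of symbols received by agent $N$ up to time $t$. Let $Y=(Y_s,Y_w)$ be $y_N(t)$ rounded to $\delta\mathbb Z^d$. Then $Y$ is a function of $\Pi$, and it satisfies (14) up to an error $O(\delta)$. Counting the grid values compatible with this error gives, for $2\le i\le N-1$,

$$H(\alpha_1,\omega\mid Y,G,\theta')=O(1),\qquad H(\alpha_i\mid Y,\beta_i,\theta_{-i})=O(1),\qquad H(Y\mid\theta_1)\le mn+O(1).\tag{15}$$

The last bound holds because $Y_s$ takes $O(2^{mn})$ values and, together with $\theta_1$, leaves $O(1)$ values for $Y_w$. The first bound implies

$$H(\Pi\mid G,\theta')\ge H(Y\mid G,\theta')\ge dn-O(1).\tag{16}$$

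Fix $2\le i\le N-1$, and let $\Xi_i$ be the record of all symbols sent and received by agent $i$ up to time $t$. On both networks it has three properties.

(i) *Each level set of $\Xi_i$ is a product of a set of values of $\theta_i$ and a set of values of $\theta_{-i}$.* The symbols sent by $i$ depend only on $\theta_i$ and its earlier receptions. Its receptions depend only on $\theta_{-i}$ and the symbols it has sent. By induction on the slots, a record occurs exactly when it is consistent with $\theta_i$ and with $\theta_{-i}$ separately.

(ii) *$\Pi$ is a function of $\Xi_i$.* On the cycle, $\Pi$ is what agent 2 sends. On the adder channel, it is what every agent receives.

(iii) *$\Xi_i$ is a function of $(\Pi,\theta_{-i})$.* These data determine the symbols of all other agents. On the cycle this gives what agent 2 receives. On the adder channel, subtraction gives what agent $i$ sends.

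By (ii), $Y$ is constant on a level set of $\Xi_i$. There the first equation of (14) reads

$$G\beta_i+\alpha_i+(\text{a function of }\theta_{-i})=O(\delta).$$

Take two values of $\theta_i$ and two values of $\theta_{-i}$ that occur in the level set. By (i), all four combinations occur. Their alternating sum gives

$$(G-\bar G)(\beta_i-\bar\beta_i)=O(\delta).$$

By Lemma 2, the number of values of $\beta_i$ on the level set, times the number of values of any one row of $G$, is $O(2^{kn})$. Take logarithms, and average over the level sets and the $m$ rows. This gives

$$H(\beta_i\mid\Xi_i)+\frac1mH(G\mid\Xi_i)\le kn+O(1).\tag{17}$$

Since $\Pi$ is a function of $\theta$, property (iii), (15) and (17) give

$$\begin{aligned}H(\Pi\mid\theta_{-i})&=dn-H(\theta_i\mid\Pi,\theta_{-i})\\&\ge dn-H(\beta_i\mid\Xi_i)-O(1)\\&\ge mn+\frac1mH(G\mid\Xi_i)-O(1).\end{aligned}$$

Moreover, because $G$ is part of $\theta_{-i}$,

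$$H(\Pi\mid G)=H(Y\mid G)+H(\Pi\mid Y,G)\ge H(Y\mid G)+H(\Pi\mid\theta_{-i})-H(Y\mid\theta_{-i}).$$

With (15) and (16), we obtain

$$H(\Pi\mid G)\ge dn+\frac1mH(G\mid\Xi_i)-O(1).\tag{18}$$

So whatever part of the constraint matrix is not revealed to agent $i$ forces extra traffic to agent $N$.

*Part (2).* To add integers, stream partial sums along $3\to1\to2$, least significant bit first. At the same time, stream the total along $2\to3\to1$. Only the edge $3\to1$ is used twice, so $T(n)\le n+O(1)$. Lemma 3 gives $\Sigma=\lambda=1$.

Let $\Pi'$ be the bits received by agent 2. Together with $\theta_2$ they determine $\Xi_2$. By (15),

$$t\ge H(\Pi')\ge I(\theta_1;\Xi_2\mid\theta_2)\ge(d+km)n-H(G\mid\Xi_2)-O(1).$$

Also $t\ge H(\Pi\mid G)$. Adding $m$ times (18) gives

$$(m+1)t\ge\big((m+1)d+km\big)n-O(1).$$

Thus $t\ge p_{k,3}\,n-O(1)$, and $\rho\le1/p_{k,3}$.

*Part (3).* Adding one $q$-bit digit per slot shows that $\Sigma\ge q$. The record $\Xi_i$ is a function of $(\Pi,\theta_i)$, so

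$$H(G\mid\Xi_i)\ge H(G\mid\Pi,\theta_i)\ge kmn-I(G;\Pi)-I(\theta_i;G,\Pi).$$

Put $\chi=H(\Pi)-dn$. Insert the last bound in (18), and use $H(\Pi\mid G)=H(\Pi)-I(G;\Pi)$ and $m\ge1$. This gives

$$\chi\ge kn-\frac1mI(\theta_i;G,\Pi)-O(1).\tag{19}$$

The variables $G,\theta_2,\dots,\theta_{N-1}$ are independent. Hence, by (16),

$$\sum_{i=2}^{N-1}I(\theta_i;G,\Pi)\le I(\theta';\Pi\mid G)\le H(\Pi)-H(\Pi\mid G,\theta')\le\chi+O(1).$$

Averaging (19) over $i$ gives $\chi\ge kn-\chi/(m(N-2))-O(1)$. Therefore $H(\Pi)\ge p_{k,N}\,n-O(1)$. A received symbol takes at most $N2^q$ values, so $H(\Pi)\le(q+\log N)t$. The bound on $\rho$ follows. ∎

**Corollary 1** Under Assumptions 1 and 4, every network satisfies

$$\frac{\Sigma}{2d-1}\le\rho^*\le\frac\Sigma d=\rho_0^*.$$

Moreover:

(1) On every bidirected tree, $\rho^*=\Sigma/d=\lambda/d$.

(2) For every $d\ge1$ and $0\le k<d$, the infima over all networks are

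$$\inf\frac{\rho_k^*}{\Sigma}=\frac1{d+k},\qquad\inf\frac{\rho^*}{\Sigma}=\frac1{2d-1}.$$

(3) For $d\ge2$, the cycle of Theorem 2 has $\rho^*<\Sigma/d$ and $\rho^*\le\Sigma/(2d-2\sqrt d)$.

**Proof** The first display and (1) follow from Theorem 1, Theorem 2(1) and Lemma 3.

For (2), Theorem 1 gives the lower bounds, and the case $k=0$ is in the first display. For $k\ge1$, take adder channels with $q=N\to\infty$ and note that $p_{k,N}\to d+k$. The second infimum follows with $k=d-1$.

For (3), take $m=\lfloor\sqrt d\rfloor$ and $k=d-m$. Then $p_{k,3}>d$, and

$$p_{k,3}=2d-m-\frac{d-m}{m+1}\ge2d-2\sqrt d .$$

∎

## 5 Numerical Examples

The values below are computed from the theorems, not simulated. They hold for any agents satisfying Assumption 4.

**Example 1** Let $d=2$ and use the unbalanced cycle of Theorem 2. Without active constraints, the optimal exponent is $1/2$. For problems of index 1, we have $p_{1,3}=5/2$, so

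$$1/3\le\rho_1^*\le2/5.$$

The loss is forced by quadratic costs and a single private half-plane. Now connect the same agents by a bidirected path with unit capacities. The total capacity, the minimum cut and the addition capacity are all unchanged, but $\rho^*=1/2$.

**Example 2** Let $d=3$, with $N=64$ agents on a 600-bit adder channel. Without active constraints, every exponent below 200 is achievable. Since $p_{2,64}=313/63$, the best guarantee with private constraints satisfies

$$120\le\rho^*\le\frac{606\cdot63}{313}<122.$$

## 6 Conclusion

Under Assumptions 1–4, heterogeneous linear agents with private inequality constraints reach the optimal output exponentially fast over finite-rate directed networks. With twice differentiable data at the optimum, the constraints reduce the best exponent by a factor of at most $2-1/d$. This factor is sharp over deterministic networks, and there is no loss on bidirected trees.

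Two questions remain open here. For point-to-point networks, the worst factor tends to 2 as $d\to\infty$, but we have not determined it for fixed $d\ge2$. Without Assumption 5, we prove a positive exponent but not an optimal one.
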